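# Missing at Random in a Single Spatial Realization: Identification by Maximum Mask Entropy and Estimation of the Semi-Functional Partial Linear Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study one realization of a stationary random field whose responses are missing at random in Rubin's sense, up to boundary effects. The unknown, translation-invariant mechanism may depend on responses recorded at other sites and need not be sequential. We prove that, among all stationary ways of filling the gaps, the true one maximizes the conditional entropy of the pattern of recorded sites. This identifies the full-data law under either of two overlap conditions: an unlabelled pilot sample with tail-trivial randomization, or quasilocal observation probabilities bounded away from 0 and 1. A single imputation rule then recovers the law of every ergodic field, with no mixing assumption on the data. Under known moment and Hölder bounds, it gives consistent estimators of both components of the semi-functional partial linear model. For finite-dimensional Markov mechanisms with bounded interactions and summable correlations, we estimate averages of every bounded deterministic field at the root-n rate. A counterexample shows that ergodicity of the randomization cannot replace tail triviality.

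**Keywords:** missing at random; spatial data; functional data analysis; identification; conditional entropy; adaptive sampling

**MSC:** 62D10; 62M40; 62G20; 62R10

## 1. Introduction

Monitoring networks record curves and scalar measurements at many locations, and their records usually have gaps. A standard description of such data is the semi-functional partial linear model of Aneiros-Pérez and Vieu [1],

$$Y=X^T\beta+m(Z)+\epsilon,\qquad \mathbb E(\epsilon\mid X,Z)=0, \tag{1}$$

where $X\in\mathbb R^p$ and $Z$ is a curve. It was studied for spatial data in [2], and for independent data with responses missing at random (MAR) in [3]. Benchikh, Almanjahie, Fetitah and Attouch [4] treat both features together.

In [4], MAR is imposed one site at a time: the indicator $\delta_i$ that $Y_i$ is recorded is independent of $Y_i$ given $(X_i,Z_i)$. For dependent data this differs from Rubin's condition [5], which lets the pattern depend on everything recorded. A station that is read because its neighbour reported a high value satisfies Rubin's condition but violates the site-wise one. The estimator of [4] can then be inconsistent (Section 6). So a question arises before any question about rates: does MAR determine $\beta$, $m$ or even $\mathbb EY$ from one spatial realization?

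For independent records, identification under MAR was established by Gill, van der Laan and Robins [6]. Weighted estimators were developed in [7,8], and nonparametric estimators of the full-data law were recently obtained in [9,10]. These works use many independent records, each with a positive chance of being complete. A spatial sample is one record, and it is essentially never complete. Cutting it into blocks does not preserve MAR, because the pattern in a block depends on outside values that are correlated with the missing values inside. The usual remedies require a model for the field [5] or a known sampling design [11].

We show that neither is needed for a stationary field and a translation-invariant MAR mechanism. The true field is a completion from which the pattern of recorded sites, called the mask, is hardest to predict. Under overlap, every such completion has the true law (Theorem 1). For ergodic fields this yields consistent estimators (Theorems 2 and 3). In two kinds of models for the mechanism, we also obtain finite-sample bounds that hold for every deterministic field (Theorem 4).

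The idea of imputing so that the mask becomes hard to predict comes from work on independent data; see [12], [13] and the references in [13]. Our proofs also draw on the Gibbs variational principle [14], the link between additive entropy and independence [15], the Georgii–Nguyen–Zessin identity [16], Besag's coding sets [17], the Rao–Blackwell step of [11], and the penalized likelihood argument of [18].

Section 2 defines the estimators and Section 3 gives the hypotheses. The results are stated in Section 4 and proved in Section 5. Section 6 contains two examples.

## 2. The model and its estimators

For $i\in\mathbb Z^N$, write $C_i=(X_i,Z_i)$ and $W_i=(C_i,Y_i)$. Here $Y_i$ is real and $Z_i$ belongs to a complete separable metric space $(\mathcal F,d)$. A letter without a subscript denotes the whole field. We identify a mask $r\in\{0,1\}^{\mathbb Z^N}$ with the set $\{i:r_i=1\}$. The observed field is

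$$O_i=(C_i,\delta_i,\delta_iY_i).$$

It is available on a rectangle $\mathcal I_n$ with $\hat n$ sites, and $n\to\infty$ means that all sides tend to infinity. Sites are ordered lexicographically, and $\tau_i$ denotes translation by $i$.

We write $w'\sim_r w$ if two data configurations have the same covariates everywhere and the same responses on $r$.

### 2.1. Estimators without a model for the mechanism

Fix a dense sequence $(c^{(l)})$ in the covariate space, and consider the bounded variables

$$\arctan y_i,\qquad \min\{1,\operatorname{dist}(c_i,c^{(l)})\}\quad(i\in\mathbb Z^N,\ l\ge1),\qquad r_i\quad(i<0). \tag{2}$$

A *predictor* is a polynomial with rational coefficients in finitely many of these variables, clipped to $[1/l,1-1/l]$ for some integer $l\ge2$. Enumerate the predictors as $q_1,q_2,\dots$. Put $q_{k,i}=q_k(\tau_iw,\tau_ir)$, or $q_{k,i}=1/2$ if this would involve a site outside $\mathcal I_n$. Define

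$$Q_k(r\mid w)=\prod_{i\in\mathcal I_n}q_{k,i}^{\,r_i}(1-q_{k,i})^{1-r_i},\qquad Q=\sum_{k\le\hat n}2^{-k}Q_k .$$

Each $Q_k(\cdot\mid w)$ is a probability distribution on the masks of $\mathcal I_n$. The imputed field $\hat W=(C,\hat Y)$ is any measurable choice satisfying

$$\hat W\sim_\delta W,\qquad Q(\delta\mid\hat W)\le 2\inf_{w'\sim_\delta W}Q(\delta\mid w'). \tag{3}$$

This uses only the observed data in $\mathcal I_n$. Since $Q$ is continuous and bounded away from zero, one can take the first rational filling that satisfies (3).

To estimate (1), fix $L>0$ and $\kappa\in(0,1]$. Let $\tilde Y_i$ be $\hat Y_i$ clipped to $[-t_n,t_n]$, where $t_n\le\infty$ is the largest level for which $\sum_i\tilde Y_i^2\le L^2\hat n$. Let $\mathcal R$ be the set of pairs $(b,\mu)$ with

$$|b|\le L,\qquad |\mu|\le L,\qquad |\mu(z)-\mu(z')|\le Ld(z,z')^\kappa .$$

Take a measurable choice of

$$(\hat\beta_n,\hat m_n)\in\arg\min_{(b,\mu)\in\mathcal R}\sum_{i\in\mathcal I_n}\big(\tilde Y_i-X_i^Tb-\mu(Z_i)\big)^2. \tag{4}$$

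### 2.2. Estimators with a model for the mechanism

Here the data $w$ on $\mathcal I_n$ are fixed and arbitrary. A mechanism $g(r\mid w)$ on $\mathcal I_n$ is MAR if $g(r\mid w')=g(r\mid w)$ whenever $w'\sim_r w$. The target is

$$F=\sum_{i\in\mathcal I_n}f_i,$$

where $f_i$ is a known function of $y_i$ and of all the covariates. Put $\|f\|^2=\sum_i f_i^2$.

**Markov model.** Let $\Theta\subset\mathbb R^k$ be compact. Let $A$ range over the nonempty subsets of $\mathcal I_n$ of sup-norm diameter at most $R$, and put $r^A=\prod_{i\in A}r_i$. For known functions $t_A$ and every $\theta\in\Theta$, suppose that

$$g_\theta(r\mid w)\propto\exp\Big\{\sum_A\theta^Tt_A(w)\,r^A\Big\},\qquad |\theta^Tt_A(w)|\le K, \tag{5}$$

and that $g_\theta$ is MAR. Let $\hat\theta$ maximize $g_\theta(\delta\mid w)$ over $\Theta$, and set

$$\hat F_{\rm M}=\sum_{i\in\delta}f_i\left(1+\frac{g_{\hat\theta}(\delta\setminus\{i\}\mid w)}{g_{\hat\theta}(\delta\mid w)}\right). \tag{6}$$

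The weight is the inverse of the probability of recording $i$ given the rest of the mask. It involves only masks contained in $\delta$, so by MAR it can be computed from the observed data.

**Pilot model.** Let $g_1,g_2,\dots$ be mechanisms of the following form. A pilot set $S$ contains each site independently with known probability $\rho>0$. Given $S$, a mask containing $S$ is drawn from a MAR mechanism. The statistician is not told which sites belong to $S$.

Given weights $\lambda_j>0$ with $\sum_j\lambda_j\le1$, let $\hat\jmath$ maximize $\lambda_jg_j(\delta\mid w)$, and set

$$T_j=\mathbb E_{g_j}\Big[\rho^{-1}\sum_{i\in S}f_i\ \Big|\ \delta\Big],\qquad \hat F_{\rm P}=T_{\hat\jmath}. \tag{7}$$

The joint probability of $(S,\delta)$ involves only recorded responses, so (7) can also be computed from the observed data.

## 3. Notations and Hypotheses

Write $H$ for Shannon entropy. For a finite-valued field $\xi$ and a jointly stationary field $V$, put

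$$h(\xi\mid V)=H\big(\xi_0\mid(\xi_j)_{j<0},V\big).$$

A *completion* is a stationary field $(W',\delta')$ whose observed field has the same law as $O$. Put $B_M=[-M,M]^N\cap\mathbb Z^N$.

**(H1) Stationarity.** The field $W$ is stationary. There is an unobserved stationary field $U$, with values in a Polish space and independent of $W$. Given $(W,U)$, the mask has law $g(\cdot\mid W,U)$, where the kernel $g$ commutes with translations.

Let $g_n(r\mid w,u)$ be the probability under $g(\cdot\mid w,u)$ that the mask agrees with $r$ on $\mathcal I_n$.

**(H2) MAR.** There are $b_n=o(\hat n)$ such that, for all $w,u$, all $r$ in the support of $g(\cdot\mid w,u)$ and all $w'\sim_rw$,

$$g_n(r\mid w',u)\ge e^{-b_n}g_n(r\mid w,u).$$

**(H3) Overlap.** At least one of the following holds.

- **(a)** The tail $\sigma$-field $\bigcap_M\sigma(U_i:i\notin B_M)$ is trivial. For every finite $\Lambda$, there is an event $E_\Lambda\in\sigma(C,U)$ on which $\Lambda\subset\delta$, with $\mathbb P(E_\Lambda\mid C)>0$ almost surely.
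- **(b)** For all $w,u$, the conditional probability of $r_0=1$ given the other coordinates under $g(\cdot\mid w,u)$ is $\pi(w,u,r)$. The function $\pi$ is measurable, takes values in $[\rho,1-\rho]$ for some $\rho>0$, and is quasilocal:
$$\sup\{|\pi(w,u,r)-\pi(w,u,r')|:\ w,\ u,\ r=r'\text{ on }B_M\}\to0\quad(M\to\infty).$$

**(H4) Regression.** Model (1) holds with $(\beta,m)\in\mathcal R$, $\mathbb EY_0^2<L^2$ and $\mathbb E|X_0|^2<\infty$. The matrix $\Sigma=\mathbb E\operatorname{Var}(X_0\mid Z_0)$ is invertible.

### Comments on the assumptions

For a finite set of sites, (H2) with $b_n=0$ is Rubin's condition given $U$. The factor $e^{-b_n}$ allows for the boundary of the window.

Call the mechanism an *adaptive design* if $\delta=G(W,U)$, where

$$G(w',u)=G(w,u)\quad\text{whenever }w'\sim_{G(w,u)}w .$$

Then (H2) holds with $b_n=0$. This covers every translation-invariant procedure that works in rounds and selects sites using $C$, $U$ and the responses already read. The range and the number of rounds may be infinite, and the rules need only be measurable. Condition (H3a) holds if the $U_i$ are independent uniform variables and site $i$ is always read when $U_i\le p(C_i)$, for some positive function $p$. The mechanism simulated in [4] is the one-round case.

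Some MAR mechanisms cannot be carried out by reading values sequentially [6,7], and these are allowed too. For example, let $U$ partition the lattice into cells of bounded diameter, and apply in each cell any MAR mechanism whose pattern probabilities are bounded below. Only cells cut by the boundary contribute to $b_n$, and (H3b) holds.

No mixing or small ball condition is imposed on the data.

## 4. Theoretical results

The first result is a variational principle for the missing values.

**Theorem 1.** *Assume (H1) and (H2).*

*(i) Every completion satisfies*

$$h(\delta'\mid W')\le h(\delta\mid W). \tag{8}$$

*(ii) Suppose that the mechanism is an adaptive design $G$ and that $U$ has a trivial tail. A completion attains equality in (8) if and only if it has the law of $(W',G(W',U'))$, where $U'$ is a copy of $U$ independent of $W'$.*

*(iii) Under (H3), equality in (8) implies that $W'$ and $W$ have the same law.*

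*Consequently, two models that satisfy (H1)–(H3) and have the same observed law have the same full-data law, even if their mechanisms differ.*

Part (ii) needs no overlap. It says that, among such designs, the full-data laws compatible with the observations are the same whether or not the design is known.

The next two results concern the estimators of Section 2.1.

**Theorem 2.** *Assume (H1)–(H3), and let $W$ be ergodic. For every finite $\Lambda$ and every bounded continuous $f$,*

$$\frac1{\hat n}\sum_{i:\,i+\Lambda\subset\mathcal I_n}f(\hat W_{i+\Lambda})\xrightarrow{\ p\ }\mathbb Ef(W_\Lambda).$$

**Theorem 3.** *Assume (H1)–(H4), and let $W$ be ergodic. Then $\hat\beta_n\xrightarrow{p}\beta$, and $\hat m_n(z)\xrightarrow{p}m(z)$ for every $z$ in the support of $Z_0$.*

The last result does not use (H1)–(H4).

**Theorem 4.** *Fix any data $w$ on $\mathcal I_n$.*

*(i) Suppose that $\delta$ follows $g_{\theta_0}$ in the Markov model, and put $\chi=\max_A\sum_{A'}|\operatorname{Cov}(\delta^A,\delta^{A'})|$. Then, with $c_1$ depending only on $N,R,K$,*

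$$\mathbb E(\hat F_{\rm M}-F)^2\le c_1(1+k\chi)\|f\|^2 .$$

*(ii) Suppose that $\delta$ follows a mechanism $g$ with $g(\cdot\mid w)\le c_0g_{j_0}(\cdot\mid w)$ for a member $g_{j_0}$ of the pilot model. Then, for all $t>0$,*

$$\mathbb P\big(|\hat F_{\rm P}-F|>t\|f\|\big)\le 2c_0\lambda_{j_0}^{-1}e^{-2\rho^2t^2}.$$

For an average of bounded responses, $\|f\|=O(\hat n^{-1/2})$. Part (i) then gives the root-n rate when $k,R,K,\chi$ stay bounded. This order is optimal. Indeed, for independent fair signs each recorded independently with probability $1/2$, the Bayes risk for their average is $1/(2\hat n)$.

Part (ii) applies to a pilot followed by $s$ unlabelled rounds, in which the reading probabilities are looked up, according to the data already recorded, in an unknown table with $k$ entries. There are at most $\nu=s\hat n$ decisions. Replace each entry $p$ by $p'=\lceil\nu p\rceil/(\nu+1)$. Then $p\le(1+1/\nu)p'$ and $1-p\le(1+1/\nu)(1-p')$. We may therefore take $c_0=e$ and $\lambda_j=(\nu+1)^{-k}$, and the error is of order $\rho^{-1}\|f\|\sqrt{k\log(\nu+1)}$.

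For a given bandwidth, the complete-data kernel estimator of [2] has the form $\tilde\beta_n=\sum_i a_iY_i$, with $a_i$ determined by the covariates. Suppose that $\hat n\sum_i|a_i|^2Y_i^2=O_p(1)$, and apply (6) to each coordinate of $a_iY_i$. With $k,R,K,\chi$ bounded, the result is $\tilde\beta_n+O_p(\hat n^{-1/2})$. It is thus root-n consistent whenever $\tilde\beta_n$ is.

## 5. Proof

We use two standard inequalities. Hoeffding's lemma states that $\log\mathbb Ee^{t\xi}\le t\mathbb E\xi+t^2a^2/8$ if $\xi$ lies in an interval of length $a$. The entropy inequality states that $\mathbb E_P\phi\le \mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^\phi$.

**Lemma 1.** *Let $\xi,\zeta,V$ be jointly stationary, with $\xi,\zeta$ finite-valued. Then*

$$H(\xi_{\mathcal I_n}\mid V)\ge\hat n\,h(\xi\mid V),\qquad \hat n^{-1}H(\xi_{\mathcal I_n}\mid V)\to h(\xi\mid V),$$

*and $h(\xi,\zeta\mid V)=h(\xi\mid V)+h(\zeta\mid\xi,V)$.*

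**Proof.** Expand $H(\xi_{\mathcal I_n}\mid V)$ by the chain rule in lexicographic order. Each term is at least $h(\xi\mid V)$. If $i+B_M\subset\mathcal I_n$, the term at $i$ is at most $H(\xi_0\mid(\xi_j)_{j<0,\,j\in B_M},V)$. By martingale convergence this decreases to $h(\xi\mid V)$ as $M\to\infty$. The first two assertions follow.

The same argument gives $\hat n^{-1}H(\zeta_{\mathcal I_n}\mid\xi_{\mathcal I_n},V)\to h(\zeta\mid\xi,V)$, which proves the third. ∎

Given a completion, realize it on the same space as $(W,U,\delta)$, with the same observed field and with $W'$ conditionally independent of $(W,U)$ given $O$. This coupling is stationary, and it has $\delta'=\delta$ and $W'\sim_\delta W$.

Choose increasing finite partitions that generate the Borel sets of the state space of $U$. Let $U^k_i$ be the cell of the $k$th partition containing $U_i$. Define

$$\iota_k=h(U^k)-h(U^k\mid W'),\qquad D_n=\mathbb E\,\mathrm{KL}\Big(\mathbb P(\delta_{\mathcal I_n}\in\cdot\mid W',U)\ \Big\|\ g_n(\cdot\mid W',U)\Big).$$

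By Lemma 1, $\iota_k$ is the limit of $\hat n^{-1}I(U^k_{\mathcal I_n};W')$, where $I$ is mutual information. It is therefore nonnegative and nondecreasing in $k$.

**Lemma 2.** *Under (H1) and (H2),*

$$h(\delta\mid W)-h(\delta\mid W')\ \ge\ \sup_k\iota_k+\limsup_n D_n/\hat n .$$

**Proof.** Expand $h(\delta,U^k\mid W)$ in both orders. Since $U$ is independent of $W$, and $O$ is a function of $(\delta,W)$,

$$h(U^k)+h(\delta\mid U^k,W)=h(\delta\mid W)+h(U^k\mid\delta,W)\le h(\delta\mid W)+h(U^k\mid O).$$

Do the same with $W'$. Conditional independence gives $h(U^k\mid\delta,W')=h(U^k\mid O)$, so

$$h(U^k\mid W')+h(\delta\mid U^k,W')=h(\delta\mid W')+h(U^k\mid O).$$

Subtract and let $k\to\infty$. By martingale convergence,

$$h(\delta\mid W)-h(\delta\mid W')\ge\sup_k\iota_k+h(\delta\mid U,W)-h(\delta\mid U,W'). \tag{9}$$

Almost surely $\delta$ lies in the support of $g(\cdot\mid W,U)$. Hence (H2) gives

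$$-\log g_n(\delta\mid W',U)\le-\log g_n(\delta\mid W,U)+b_n .$$

Taking expectations yields

$$H(\delta_{\mathcal I_n}\mid W',U)+D_n\le H(\delta_{\mathcal I_n}\mid W,U)+b_n .$$

Divide by $\hat n$, apply Lemma 1, and insert the result in (9). ∎

In the next two proofs $\Lambda\subset B_M$ is finite, $M\ge1$, and

$$J=\{j\in3M\mathbb Z^N:\ j+B_M\subset\mathcal I_n\}.$$

The boxes $j+B_M$, $j\in J$, are disjoint, and $|J|/\hat n\to(3M)^{-N}$. We call $j+\Lambda$ block $j$.

**Lemma 3.** *If $U$ has a trivial tail and $\iota_k=0$ for all $k$, then $U$ is independent of $W'$.*

**Proof.** Restrict $U^k$ to the blocks. Apply the chain rule to their joint entropy, and subadditivity to their joint entropy given $W'$. This gives

$$I(U^k_{\mathcal I_n};W')\ge|J|\Big\{H\big(U^k_\Lambda\mid(U_i)_{i\notin B_M}\big)-H(U^k_\Lambda\mid W')\Big\}.$$

The left side is $o(\hat n)$, so the expression in braces is at most zero. As $M\to\infty$, its first term tends to $H(U_\Lambda^k)$, by reverse martingale convergence and tail triviality. Thus $I(U^k_\Lambda;W')=0$ for all $k$ and $\Lambda$. ∎

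**Lemma 4.** *Under (H1), (H2) and (H3b), if $D_n=o(\hat n)$, then $W'$ and $W$ have the same law.*

**Proof.** For $s\subset\Lambda$, let $\gamma(s\mid w,u,r)$ be the conditional probability that the mask equals $s$ on $\Lambda$, given that it equals $r$ off $\Lambda$. We take the version proportional to the product of the odds $\pi/(1-\pi)$ met when the sites of $s$ are switched on in lexicographic order, starting from the empty pattern on $\Lambda$.

By (H3b), $\gamma\ge1/a$ for a constant $a$ depending on $\Lambda$ and $\rho$. Moreover, there are $\omega_M\to0$ such that changing $r$ outside $B_M$ changes $\log\gamma$ by at most $\omega_M$.

A subscript $j$ will denote translation to block $j$. Under $g_n$, the probability of a pattern on block $j$ given the rest of the window is an average of $\gamma_j$ over masks outside the window. Therefore:

$(*)$ This conditional probability is within a factor $e^{\pm\omega_M}$ of $\gamma_j$, evaluated at any mask with the given values on $j+(B_M\setminus\Lambda)$.

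*Step 1: the weights agree on recorded blocks.* Fix $s\subset\Lambda$ and put

$$\psi(w)=\log\frac{\gamma(s\mid w,U,\delta)}{\gamma(\Lambda\mid w,U,\delta)},\qquad \Delta=\mathbf 1\{\Lambda\subset\delta\}\big(\psi(W)-\psi(W')\big).$$

Obtain $\tilde\delta$ from $\delta$ by putting the pattern $s$ on every block $j\in J$ with $\Delta_j>0$. Change these blocks one at a time and use $(*)$. For both $w=W$ and $w=W'$,

$$\Big|\log\frac{g_n(\tilde\delta\mid w,U)}{g_n(\delta\mid w,U)}-\sum_{j\in J:\,\Delta_j>0}\psi_j(w)\Big|\le2\omega_M|J| .$$

Under (H3b), every mask belongs to the support of the kernel. Since $\tilde\delta\subset\delta$, condition (H2) applies to both masks, and in both directions between $W$ and $W'$. Hence

$$\sum_{j\in J}\Delta_j^+\le2b_n+4\omega_M|J| .$$

Take expectations, divide by $|J|$, and let first $n$ and then $M$ tend to infinity. Stationarity gives $\mathbb E\Delta^+=0$. The same argument applies to $-\Delta$. Summing $e^{\psi}$ over $s$ gives $1/\gamma(\Lambda\mid\cdot)$, so

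$$\gamma(\Lambda\mid W,U,\delta)=\gamma(\Lambda\mid W',U,\delta)\quad\text{almost surely on }\{\Lambda\subset\delta\}. \tag{10}$$

*Step 2: weighting is unbiased for $W'$.* For measurable $f$ with $|f|\le1$, let

$$\xi(w,u,r)=f(w_\Lambda)\left(\frac{\mathbf 1\{\Lambda\subset r\}}{\gamma(\Lambda\mid w,u,r)}-1\right),\qquad \xi^M(w,u,r)=\xi(w,u,r\cap B_M).$$

Fix $w,u$. Under $g_n$, condition on the mask in the window off block $j$. By $(*)$, the mean of $\xi^M_j$ is then at most $e^{\omega_M}-1$ in absolute value, and its range has length at most $a$. All the other $\xi^M_{j'}$ are fixed by this conditioning. Applying Hoeffding's lemma to one block at a time gives

$$\log\mathbb E_{g_n}\exp\Big(t\sum_{j\in J}\xi_j^M\Big)\le|J|\Big\{|t|(e^{\omega_M}-1)+t^2a^2/8\Big\}.$$

Apply the entropy inequality conditionally on $(W',U)$, and use stationarity:

$$t\,\mathbb E\xi^M(W',U,\delta)\le D_n/|J|+|t|(e^{\omega_M}-1)+t^2a^2/8 .$$

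Let $n\to\infty$, divide by $|t|$, and let $t\to0$ from each side. This gives $|\mathbb E\xi^M(W',U,\delta)|\le e^{\omega_M}-1$. Since $\xi^M\to\xi$ uniformly, $\mathbb E\xi(W',U,\delta)=0$.

By the definition of $\gamma$, also $\mathbb E\xi(W,U,\delta)=0$. The weighted terms in these two identities coincide, by (10) and because $W'_\Lambda=W_\Lambda$ on $\{\Lambda\subset\delta\}$. Thus $\mathbb Ef(W'_\Lambda)=\mathbb Ef(W_\Lambda)$. ∎

**Lemma 5.** *Let $r$ have law proportional to $\exp\sum_A\phi_Ar^A$, with $A$ as in (5) and $|\phi_A|\le K$. There is $c>0$, depending only on $N,R,K$, such that for all real $(v_A)$,*

$$\operatorname{Var}\Big(\sum_Av_Ar^A\Big)\ge c\sum_Av_A^2 .$$

**Proof.** Colour the sites by their residues modulo $R+1$. No set $A$ contains two sites of one colour. Given the mask off a colour class, the coordinates in that class are therefore independent, with variances bounded below. The function $\sum_Av_Ar^A$ is affine in them, and the coefficient of $r_i$ is

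$$\partial_i=\sum_{A\ni i}v_Ar^{A\setminus\{i\}} .$$

So the variance is at least a constant times $\sum_i\mathbb E\partial_i^2$, summed over the class.

Each $\partial_i$ is a multilinear polynomial in at most $(2R+1)^N$ binary variables, and every pattern of these variables has probability bounded below. Equivalence of norms in finite dimension gives $\mathbb E\partial_i^2\ge c'\sum_{A\ni i}v_A^2$. Average over the colours. ∎

**Proof of Theorem 1.** Lemma 2 proves (i). It also shows that equality forces $\iota_k=0$ for all $k$ and $D_n=o(\hat n)$.

For (ii), suppose that equality holds. By Lemma 3, $U$ is independent of $W'$. Since $W'\sim_\delta W$, we have $\delta=G(W',U)$, as required. Conversely, a completion of the stated form itself satisfies (H1) and (H2), and $(W,\delta)$ is one of its completions. Applying (i) in both directions gives equality.

For (iii), Lemma 4 covers (H3b). Under (H3a), Lemma 3 shows that $U$ is independent of $W'$. It is also independent of $W$, and both fields have covariates $C$. Hence

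$$\mathbb P(E_\Lambda\mid W')=\mathbb P(E_\Lambda\mid W)=\mathbb P(E_\Lambda\mid C)>0 .$$

On $E_\Lambda$ we have $W'_\Lambda=W_\Lambda$. For bounded measurable $f\ge0$ it follows that

$$\mathbb Ef(W'_\Lambda)=\mathbb E\frac{\mathbf 1_{E_\Lambda}f(W'_\Lambda)}{\mathbb P(E_\Lambda\mid C)}=\mathbb E\frac{\mathbf 1_{E_\Lambda}f(W_\Lambda)}{\mathbb P(E_\Lambda\mid C)}=\mathbb Ef(W_\Lambda).$$

Finally, two models with the same observed law are completions of each other. Their entropies are equal by (i), so (iii) applies. ∎

**Proof of Theorem 2.** For the proof only, extend $\hat W$ by $W$ outside $\mathcal I_n$. Let $P_n$ be the law of $\tau_T(\hat W,\delta)$, where $T$ is uniform on $\mathcal I_n$ and independent of everything else. Under $P_n$, the observed field has exactly the law of $O$.

Regard responses as elements of $[-\infty,\infty]$. The laws $P_n$ are then tight, because the law of the covariates is fixed and the other coordinates are compact. Let $(W',\delta')$ have the law of a subsequential limit. It is stationary, because the boundary of $\mathcal I_n$ is negligible. Its observed field has the law of $O$, because $(c,y,r)\mapsto(c,r,r\arctan y)$ is continuous.

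*Step 1: the limit has maximal entropy.* Since $Q(\cdot\mid W)$ has total mass at most one, Lemma 1 gives

$$\mathbb E[-\log Q(\delta\mid W)]\ge H(\delta_{\mathcal I_n}\mid W)\ge\hat n\,h(\delta\mid W).$$

By (3), $2^{-k}Q_k(\delta\mid\hat W)\le2Q(\delta\mid W)$ for $k\le\hat n$. Therefore

$$\mathbb E[-\log Q_k(\delta\mid\hat W)]\ge\hat n\,h(\delta\mid W)-(k+1)\log2 .$$

Put $\ell_k=-r_0\log q_k-(1-r_0)\log(1-q_k)$, a bounded continuous function. The left side above is $\hat n\int\ell_k\,dP_n+o(\hat n)$. Hence $\mathbb E\ell_k(W',\delta')\ge h(\delta\mid W)$ for every $k$.

The variables (2) generate $\sigma(W',(\delta'_j)_{j<0})$. By the monotone class theorem, their polynomials are dense in $L^1$ of this $\sigma$-field. Approximate the conditional probability of $\delta_0'=1$ by rational polynomials, clip at level $1/l$, and then let $l\to\infty$. This shows that $\inf_k\mathbb E\ell_k(W',\delta')=h(\delta'\mid W')$. Thus

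$$h(\delta'\mid W')\ge h(\delta\mid W).$$

*Step 2: the limit is the true law.* For $a\in\{0,1\}$, obtain $W^a$ from $W'$ by replacing infinite responses by $a$. These occur only at unrecorded sites, so $(W^a,\delta')$ is a completion. As $W^a$ is a function of $W'$, we have $h(\delta'\mid W^a)\ge h(\delta'\mid W')$. By Theorem 1, both $W^0$ and $W^1$ have the law of $W$. But

$$\mathbb P(Y^0_0=0)-\mathbb P(Y^1_0=0)=\mathbb P(|Y_0'|=\infty),$$

so no response is infinite and $W'$ has the law of $W$. The data marginal of $P_n$ therefore converges weakly to the law of $W$. By the portmanteau theorem, this also holds in the original space of real responses.

*Step 3: convergence in probability.* Let $f_M$ be the average of the translates of $w\mapsto f(w_\Lambda)$ over $B_M$. The averages of the translates of $f$ and of $f_M$ over $\mathcal I_n$ differ by $o(1)$, uniformly in the configuration. Hence

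$$\limsup_n\mathbb E\Big|\frac1{\hat n}\sum_{i\in\mathcal I_n}f(\hat W_{i+\Lambda})-\mathbb Ef(W_\Lambda)\Big|\le\lim_n\int|f_M-\mathbb Ef(W_\Lambda)|\,dP_n=\mathbb E|f_M(W)-\mathbb Ef(W_\Lambda)| .$$

The right side tends to zero as $M\to\infty$, by the mean ergodic theorem. Only $o(\hat n)$ terms involve sites outside the window. ∎

**Proof of Theorem 3.** For fixed $t$, Theorem 2 gives

$$\hat n^{-1}\sum_i\min(\hat Y_i^2,t^2)\xrightarrow{p}\mathbb E\min(Y_0^2,t^2)<L^2 .$$

Hence $t_n\to\infty$ in probability. The estimator (4) minimizes

$$\Gamma_n(b,\mu)=\frac1{\hat n}\sum_i\Big\{\big(X_i^Tb+\mu(Z_i)\big)^2-2\tilde Y_i\big(X_i^Tb+\mu(Z_i)\big)\Big\}.$$

Let $\Gamma$ be its population version, with $Y_0$ in place of $\tilde Y_i$. We claim that $\sup_{\mathcal R}|\Gamma_n-\Gamma|\to0$ in probability.

First project each $X_i$ onto the ball of radius $K_1$. By the Cauchy–Schwarz and Markov inequalities, the change in $\Gamma_n$ tends to zero in probability as $K_1\to\infty$, uniformly in $n$ and over $\mathcal R$. Next clip $\tilde Y_i$ at level $K_2$. This changes the criterion by at most $2L^3(K_1+1)/K_2$. The same bounds hold for $\Gamma$.

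With probability tending to one, the clipped $\tilde Y_i$ equal the clipped $\hat Y_i$. The truncated summands form a uniformly bounded, equicontinuous family, and weak convergence on a separable metric space is uniform over any such family [19]. By Theorem 2, every subsequence has a further subsequence along which the empirical law of the $\hat W_i$ converges weakly to the law of $W_0$ almost surely. The claim follows.

Thus $\Gamma(\hat\beta_n,\hat m_n)-\Gamma(\beta,m)\to0$ in probability. By (1),

$$\Gamma(b,\mu)-\Gamma(\beta,m)=\mathbb E\big\{X_0^T(b-\beta)+(\mu-m)(Z_0)\big\}^2\ge(b-\beta)^T\Sigma(b-\beta).$$

This gives $\hat\beta_n\to\beta$, and then $\hat m_n\to m$ in $L^2$ of the law of $Z_0$, both in probability. Every ball around a support point has positive mass, so the common Hölder bound gives convergence at that point. ∎

**Proof of Theorem 4.** (i) Below, $c'$ denotes constants depending only on $N,R,K$. Put

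$$v_A=(\hat\theta-\theta_0)^Tt_A(w),\qquad \zeta_A=\delta^A-\mathbb E\delta^A .$$

The vector $v$ lies in a nonrandom subspace of dimension at most $k$. Let $\Pi$ be the orthogonal projection onto it.

Along the segment from $\theta_0$ to $\hat\theta$, the coefficients in (5) remain bounded by $K$, whether or not the segment stays in $\Theta$. The second derivative of the log normalizing constant along this segment is the variance in Lemma 5. Taylor's formula therefore gives

$$0\le\log\frac{g_{\hat\theta}(\delta\mid w)}{g_{\theta_0}(\delta\mid w)}\le\langle v,\zeta\rangle-\frac c2|v|^2 .$$

So $|v|\le2|\Pi\zeta|/c$. The covariance matrix of $\zeta$ has operator norm at most $\chi$, whence $\mathbb E|v|^2\le4k\chi/c^2$.

Let $\pi_i(\theta)$ be the probability under $g_\theta$ of recording $i$ given the rest of the mask. Then

$$\frac1{\pi_i(\theta)}=1+\exp\Big\{-\sum_{A\ni i}\theta^Tt_A(w)\,\delta^{A\setminus\{i\}}\Big\},\qquad \hat F_{\rm M}=\sum_i\frac{f_i\delta_i}{\pi_i(\hat\theta)} .$$

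Let $F_0$ be the same sum with $\theta_0$ in place of $\hat\theta$. By the Cauchy–Schwarz inequality,

$$|\hat F_{\rm M}-F_0|\le c'\sum_i|f_i|\sum_{A\ni i}|v_A|\le c'\|f\|\,|v| .$$

The $i$th term of $F_0-F=\sum_if_i(\delta_i/\pi_i(\theta_0)-1)$ is bounded by $c'|f_i|$ and has mean zero given the mask off $i$. Terms at distance greater than $R$ from $i$ do not involve $\delta_i$, so they are uncorrelated with it. Hence $\mathbb E(F_0-F)^2\le c'\|f\|^2$, which completes (i).

(ii) Jensen's inequality and Hoeffding's lemma give, for all real $x$,

$$\mathbb E_{g_j}e^{x(T_j-F)}\le e^{x^2\|f\|^2/(8\rho^2)}.$$

So the set $\mathcal B_j$ of masks with $|T_j-F|>t\|f\|$ has $g_j$-probability at most $2e^{-2\rho^2t^2}$. If the mask $r$ selects the index $j$, then

$$g(r\mid w)\le c_0g_{j_0}(r\mid w)\le c_0\lambda_{j_0}^{-1}\lambda_jg_j(r\mid w).$$

Sum over the masks $r\in\mathcal B_j$ that select $j$, and then over $j$. ∎

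## 6. Two examples

### 6.1. The complete-case estimator can be inconsistent

Let $Z$ be constant and let the $X_i$ be independent fair signs. Let $Y_i=\xi_i+\xi_{i+e}$, where $e$ is a coordinate vector and the $\xi_i$ are independent standard normal variables. Let the $U_i$ be independent Bernoulli$(1/2)$ variables, and take the three fields $X,\xi,U$ independent. Then $\beta=0$ and $m=0$. Set

$$\delta_i=U_i+(1-U_i)\,U_{i-e}\,\mathbf 1\{X_iY_{i-e}>0\}.$$

This is a two-round adaptive design satisfying (H1)–(H3), and $(W,\delta)$ is finitely dependent. Since $\mathbb E(Y_0\mid Y_{-e})=Y_{-e}/2$,

$$\mathbb E\delta_0=\frac58,\qquad \mathbb E\delta_0X_0=0,\qquad \mathbb E\delta_0X_0Y_0=\frac1{8\sqrt\pi}.$$

Here the estimator of [4] is the complete-case least squares slope, and it converges to $1/(5\sqrt\pi)\ne0$. This does not contradict [4], whose site-wise assumption fails. The estimator (4) with $L=2$ converges to $0$ by Theorem 3.

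### 6.2. Ergodicity and positivity are not enough

**Proposition 1.** *On $\mathbb Z^2$ there are two models of the form (1), with $m=0$ and with $\beta=1/3$ and $\beta=0$ respectively, that have the same observed law. Both are adaptive designs with $W$ and $U$ ergodic. Both satisfy (H1), (H2), and all of (H3a) except tail triviality, with $\mathbb P(E_\Lambda\mid C)\ge3^{-|\Lambda|}$.*

**Proof.** Let $\mathcal F$ be the rooted tree in which every vertex has countably infinitely many children, with the discrete metric. Let the $Z_i$ be independent and identically distributed, with positive mass at every vertex. Let the $X_i$ be independent fair signs.

Independently for each row of $\mathbb Z^2$, draw signs $(\sigma_v)_{v\in\mathcal F}$ and, independently of them, independent uniform variables $(V_v)_{v\in\mathcal F}$. For $i$ in that row, put

$$Y_i=X_i\sigma_{Z_i},\qquad U_i=(V_v)_{v\in\mathcal F}.$$

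The fields $W$ and $U$ are stationary. They are ergodic because their rows are independent and identically distributed.

In the first model the signs form a Markov chain on the tree. The root is positive with probability $2/3$. A child is positive with probability $3/4$ if its parent is positive, and with probability $1/2$ otherwise. Every sign has mean $1/3$, so $\beta=1/3$. Let $p_v\in[1/4,3/4]$ be the probability of the realized value of $\sigma_v$ given its parent, or its unconditional probability if $v$ is the root.

The first round reads site $i$ if $V_{Z_i}\le1/3$. Every vertex occurs in every row, so this reveals the signs of infinitely many children of every $v$. Their limiting frequency determines $\sigma_v$ almost surely, and hence determines all the $p_v$. The second round reads $i$ if $V_{Z_i}\le1/(4p_{Z_i})$, a threshold in $[1/3,1]$. On configurations where the decoding fails, it reads nothing. This is an adaptive design.

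Enumerate the vertices so that parents precede children. Given the signs and uniform variables of all earlier vertices, the probability that $v$ is read and has a specified sign is $p\cdot1/(4p)=1/4$, where $p$ is the conditional probability of that sign. The outcomes "read and positive", "read and negative" and "not read" are therefore independent across vertices, with probabilities $1/4$, $1/4$ and $1/2$.

In the second model the signs are independent and fair, so $\beta=0$, and site $i$ is read if $V_{Z_i}\le1/2$. The outcomes have the same law as before, and so do the observed fields. In both models, take for $E_\Lambda$ the event that $V_{Z_i}\le1/3$ for every $i\in\Lambda$. ∎

## 7. Conclusion

For stationary fields and translation-invariant mechanisms, Rubin's condition and the overlap condition (H3) determine the full-data law. If the field is ergodic, one realization suffices to recover it: fill the gaps so that the mask is as hard as possible to predict. Under (H4) this estimates both components of the semi-functional partial linear model. In the two models of Theorem 4, it is also possible to bound the cost of missingness with no stochastic assumption on the field.

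Theorems 2 and 3 give no rate, and we make no claim that (3) can be computed efficiently. A practical algorithm for (3) and a limit distribution for (6) remain to be found.
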